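\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{definition}{Definition}

\newcommand{\mc}{\mathcal}
\newcommand{\mb}{\mathbf}
\newcommand{\id}{\mathbb{I}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\re}{Re}

\begin{document}
\title{Trading shots for settings in local multi-shot shadow estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Multi-shot shadow estimation uses $M$ measurement settings and repeats each of them $K$ times. With Pauli measurements, predicting the weight-$w$ Pauli observables of an arbitrary state to constant error takes order $3^w$ settings, however large $K$ is. Here we study how far this number can be lowered by general single-qubit projective measurements, chosen randomly and adaptively. For Pauli observables built from two axes, say $X$ and $Y$, we determine the whole trade-off. Up to factors polynomial in $w$, the optimal setting-number is $\max\{2^w/K,\,(4^w/K)^{1/3},\,1\}$, and the lower bound holds for every adaptive choice of settings and every estimator. For all weight-$w$ Pauli observables, $O(\sqrt{w}\,3^{w/2})$ settings suffice with the optimal total of $O(3^w)$ shots, and $O(w\,(3/2)^w)$ settings suffice when $K\geq 4^w$. On the other hand, $\Omega(1.13^w)$ settings are necessary for every $K$. Thus exponentially many shots make the setting-number polynomial for two axes, and no number of shots does so for three.
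\end{abstract}

\section{Introduction}
Randomized measurements allow one to collect data from a quantum system first and decide afterwards which properties to predict \cite{huang2020,elben2023}. Their simplest version rotates and reads out each qubit separately, and predicts a Pauli observable of weight $w$ from about $3^w$ copies of the state. On many platforms, however, a new measurement setting is much more expensive than another shot in the current one. The setting-number $M$ and the shot-number $K$ per setting should therefore be counted as separate resources.

Zhou and Liu \cite{zhou2023} found the exact variance of this multi-shot scheme for random Pauli measurements; see also Ref.~\cite{seif2023}. Their formula shows that extra shots help only if the expectation value is small. In the worst case the variance stays of order $3^w/M$. Better performance is known for global circuits with non-Clifford gates \cite{helsen2023,chen2024}, or when an approximation of the state is available in advance \cite{vermersch2024,yang2025}. Another line of work minimizes the number of bases that cover or span the observables \cite{cotler2020,hansenne2024,chandramouli2026,huang2026}, or that form a good global shadow ensemble \cite{yang2026}. In particular, $3^w$ general local settings determine all $w$-qubit marginals \cite{hansenne2024}. The published local schemes that we know of need at least order $3^w$ settings for their worst-case guarantees. It is natural to ask how much of this cost is unavoidable when only an additive approximation is required.

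In this work, we give new protocols and lower bounds for this question. Throughout, a setting is a product of single-qubit projective measurements, the state is arbitrary, and the error is a constant. Table~\ref{tab} collects the results. The main one is a tight trade-off for Pauli observables built from two axes, which are the correlators of a Bell experiment with two complementary measurements per site. Up to polynomial factors in $w$, each extra shot is as good as a new setting until $K=2^{w/2}$. Beyond this point the optimum follows the cubic law $M^3K\approx4^w$, and it ends with $O(w)$ settings at $K=4^w$. For general Pauli observables we lower the base of the setting-number from $3$ to $\sqrt3$ at the optimal order of total shots, and to $3/2$ with more shots. We also prove that the base cannot reach $1$. Its exact value is left open.

\begin{table}[h]
\centering
\renewcommand{\arraystretch}{1.3}
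\begin{tabular}{llll}
\hline
Axes & Shot-number & Pauli settings & General local settings (this work)\\
\hline
$X,Y$ & any $K$ & $\Theta(2^w)$ & $\widetilde\Theta\big(\max\{2^w/K,\ (4^w/K)^{1/3},\ 1\}\big)$\\
\hline
$X,Y,Z$ & $K\leq\sqrt{3^w/w}$ & $\Theta(3^w)$ & $\Theta(3^w/K)$\\
 & $K\geq 4^w$ & $\Theta(3^w)$ & $O(w\,(3/2)^w)$\\
 & any $K$ & $\Theta(3^w)$ & $\Omega(1.13^w)$\\
\hline
\end{tabular}
\caption{Optimal setting-number for weight-$w$ Pauli observables, in the sense of Definition~\ref{def}. The tilde hides factors polynomial in $w$.}
\label{tab}
\end{table}

\section{Multi-shot estimation with local settings}
In this section, we fix the measurement model. Let $\rho$ be a state of $n\geq w\geq1$ qubits. A \emph{setting} assigns a unit vector $\mb d_j\in\mathbb R^3$ to each qubit. A \emph{shot} in this setting measures $\mb d_j\cdot\vec\sigma$ on every qubit $j$ of a fresh copy of $\rho$, where $\vec\sigma=(X,Y,Z)$. As in Ref.~\cite{zhou2023}, there are no ancillas and there is no feed-forward within a shot.

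A \emph{protocol} may choose the setting of each shot from a private random seed and all earlier outcomes. After the last shot it receives an observable and returns an estimate, computed in any way. For $r\in\{2,3\}$, let $\mc P_r$ be the set of weight-$w$ Pauli operators whose non-identity factors are among the first $r$ of $X,Y,Z$.

\begin{definition}\label{def}
A protocol is \emph{accurate} for $\mc P_r$ if, for every state $\rho$ and every $P\in\mc P_r$, its estimate is within $1/5$ of $\tr(P\rho)$ with probability at least $2/3$. The optimal setting-number $M_r(K)$ is the least $M$ for which some accurate protocol always uses at most $M$ distinct settings and at most $MK$ shots in total.
\end{definition}

All implicit constants below are absolute, so our bounds hold for every $n\geq w$. Our protocols are built from unbiased estimators. By the median-of-means method \cite{huang2020}, each of our upper bounds therefore extends to $L$ observables at once, with error $\epsilon\leq1$ and failure probability $\delta$, after multiplying $M$ by $O(\epsilon^{-2}\log(2L/\delta))$. The lower bounds apply in particular to any protocol that outputs estimates of all of $\mc P_r$.

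For random Pauli measurements, Theorem 2 of Ref.~\cite{zhou2023} gives
\begin{equation}\label{eq:ZL}
\Var\left[\tr(P\hat\rho)\right]=\frac{3^w}{MK}+\frac{(1-1/K)\,3^w-1}{M}\,\tr(P\rho)^2 .
\end{equation}
As long as the settings are Pauli bases, neither adaptivity nor post-processing improves the worst case. Indeed, for $n=w$ the two states $(\id\pm P)/2^w$ give uniform outcomes in every Pauli basis except that of $P$. For a uniformly random $P\in\mc P_r$, a protocol visits that basis with probability at most $M/r^w$, so accuracy forces $M\geq r^w/3$.

\section{The protocols and their variance}
In this section, we present two ways of saving settings and then combine them. The first uses no adaptivity. Call $\mb d\cdot\vec\sigma$ a random \emph{diagonal observable} if the first $r$ components of $\mb d$ are independent and uniform in $\{\pm1/\sqrt r\}$, and the remaining component, if any, is zero. For $r=3$ these are the axes of the tetrahedral measurement used for shadows in Refs.~\cite{stricker2022,nguyen2022}.

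From the result of each setting we subtract a prediction, as in common randomized measurements \cite{vermersch2024}. Here the prediction is learned from the earlier settings, in the spirit of online state learning \cite{aaronson2018}. We use the matrix form \cite{kakade2012} of the $p$-norm algorithm \cite{kivinen2006}, because we will need it for operators that are not states and have unknown norm.

Let $R$ be an unknown operator on $u\leq w$ qubits, and let $Q$ be a product of $u$ Pauli matrices taken from the $r$ axes. For $t=1,\dots,T$, let $W_t$ be a product of $u$ fresh diagonal observables, and let $y_t$ be an observation of $\tr(RW_t)$. Put $\Phi(\Theta)=\frac12\|\Theta\|_{2w}^2$, where $\|\cdot\|_p$ is the Schatten norm, and take gradients with respect to $\langle\Theta,\Theta'\rangle=\re\tr(\Theta^\dagger\Theta')$. Starting from $\Theta_1=0$, compute
\begin{equation}\label{eq:learn}
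R_t=\nabla\Phi(\Theta_t),\qquad e_t=y_t-\tr(R_tW_t),\qquad \Theta_{t+1}=\Theta_t+\frac{e_tW_t}{4w},
\end{equation}
and form the estimator
\begin{equation}\label{eq:z}
\hat z=\frac1T\sum_{t=1}^T\Big[\tr(R_tQ)+(r/2)^{u}\tr(QW_t)\,e_t\Big].
\end{equation}

\begin{lemma}\label{lem:learn}
Suppose each $y_t$ takes finitely many complex values and, given $W_t$ and all earlier data, has mean $\tr(RW_t)$ and variance at most $\nu$. Then $\E\,\hat z=\tr(RQ)$ and
\begin{equation}
\E\,|\hat z-\tr(RQ)|^2\leq r^{u}\left(\frac{4w\|R\|_1^2}{T^2}+\frac{2\nu}{T}\right).
\end{equation}
\end{lemma}

The proof is in Appendix~\ref{app:learn}. Now take $R$ to be the marginal of $\rho$ on the support of $P$, and $y_t$ to be the average over $K$ shots of the product of the outcomes on that support. Then $\|R\|_1=1$ and $\nu=1/K$, which gives the following result.

\begin{prop}\label{prop:nonadaptive}
With $M$ independent diagonal settings and $K$ shots each, Eq.~\eqref{eq:z} gives, for every $\rho$ and every $P\in\mc P_r$, an unbiased estimator of $\tr(P\rho)$ with
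\begin{equation}\label{eq:nonadaptive}
\Var(\hat z)\leq\frac{2\,r^w}{MK}+\frac{4w\,r^w}{M^2}.
\end{equation}
\end{prop}

In contrast to Eq.~\eqref{eq:ZL}, the term that survives at $K\to\infty$ decays as $1/M^2$. The learning step is responsible for this. With $R_t=0$, the second moment per setting at $K\to\infty$ would be the sum of the $r^w$ squared correlators on the support, which is at least $2^{w-1}$ for a Greenberger--Horne--Zeilinger (GHZ) state.

The second way is adaptive. Every string of $X$'s and $Y$'s maps a computational basis state $\ket{\mb a}$ to its bitwise complement $\ket{\bar{\mb a}}$, up to a phase. All these strings on a given support therefore depend on the same matrix elements $\bra{\mb a}\rho\ket{\bar{\mb a}}$. A single such element can be read from a parity oscillation with $w+1$ settings, as is done for GHZ witnesses \cite{guhne2007}. It remains to decide which elements to read. We use a pilot measurement to sample $\mb a$ roughly according to its population, which is the importance sampling familiar from classical simulation \cite{vandennest2011}.

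Algorithm~\ref{algo} applies this second method to $v$ qubits of the support and the first method to the other $w-v$. One round uses at most $(w+1)T+1$ settings. The pilots of all rounds can be measured first, so two stages of measurement suffice.

\begin{algorithm}[H]
\caption{One round of pilot-assisted multi-shot estimation}\label{algo}
\begin{algorithmic}[1]
\Require Integers $0\leq v\leq w$, $T\geq1$ and $K\geq2^v$.
\State Mark each of the $n$ qubits independently with probability $v/w$.
\State Give each marked qubit a pilot axis: $Z$ if $r=2$, and an independent uniform choice from $X,Y,Z$ if $r=3$. Relabel its axes cyclically so that the pilot axis is called $Z$.
\State Take $K$ shots in the $Z$ basis, and record the bit strings of the marked qubits.
\State Choose a bit $a_j$ for every marked qubit. With probability $1/2$ copy the string of a uniformly chosen pilot shot, and otherwise use a uniform string.
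\For{$t=1$ \textbf{to} $T$}
\State Draw a fresh diagonal observable for each unmarked qubit.
\For{$k=0$ \textbf{to} $w$}
\State Take $K$ shots, measuring these observables on the unmarked qubits and $\cos\phi_k\,X+(-1)^{a_j}\sin\phi_k\,Y$ on marked qubit $j$, where $\phi_k=\pi k/(w+1)$.
\EndFor
\EndFor
\end{algorithmic}
\end{algorithm}

Given $P\in\mc P_r$, let $A$ and $B$ be the marked and unmarked parts of its support. The round is \emph{useful} if $|A|=v$ and $P$ differs from the pilot axis on every qubit of $A$. Since $v$ is the most likely value of $|A|$, this has probability
\begin{equation}\label{eq:omega}
\omega=\Big(\frac2r\Big)^{v}\binom wv\Big(\frac vw\Big)^{v}\Big(1-\frac vw\Big)^{w-v}\geq\frac{(2/r)^v}{w+1},
\end{equation}
with $0^0=1$. In a round that is not useful we set $\hat o=0$.

In a useful round, let $\mb a=(a_j)_{j\in A}$. Given the pilot data, it has the known distribution $q(\mb a)=\frac12(2^{-v}+k_{\mb a}/K)$, where $k_{\mb a}$ counts the pilot shots that show $\mb a$ on $A$. Let $m_{t,k}$ be the average product of the outcomes on $A\cup B$ in setting $(t,k)$. We define
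\begin{equation}\label{eq:o}
y_t=\frac1{w+1}\sum_{k=0}^we^{-iv\phi_k}m_{t,k},\qquad
\hat o=\frac{\re\big[\bra{\bar{\mb a}}P_A\ket{\mb a}\,\hat z\big]}{\omega\,q(\mb a)},
\end{equation}
where $\hat z$ is computed from these $y_t$ by Eqs.~\eqref{eq:learn} and \eqref{eq:z} on the qubits in $B$, with $Q=P_B$.

\begin{prop}\label{prop:pilot}
For every $\rho$ and every $P\in\mc P_r$, the estimator $\hat o$ from one round of Algorithm~\ref{algo} is unbiased for $\tr(P\rho)$, and
\begin{equation}\label{eq:hybrid}
\Var(\hat o)\leq\frac1\omega\left[2+\frac{8w\,r^{w-v}}{T^2}+\frac{4^{v+1}r^{w-v}}{(w+1)TK}\right].
\end{equation}
For $v=w$ and $T=1$, a round has at most $w+2$ settings and
\begin{equation}\label{eq:pure}
\Var(\hat o)\leq2\Big(\frac r2\Big)^{w}\left[1+\frac{4^w}{(w+1)K}\right].
\end{equation}
\end{prop}

We prove this in Appendix~\ref{app:pilot}. The base $3/2$ in Eq.~\eqref{eq:pure} has a simple origin. A random Pauli basis has to \emph{match} $P$ on its whole support, which happens with probability $3^{-w}$. A pilot basis only has to \emph{avoid} $P$, which happens with probability $(2/3)^w$. For two axes, the basis $Z$ avoids all the observables at once.

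\section{A general lower bound}
In this section, we reduce lower bounds for adaptive protocols to an inequality between quadratic forms. It is enough to treat $n=w$, because extra qubits can be left maximally mixed and their outcomes absorbed into the seed. In all lower-bound arguments we take $n=w$ and $D=2^w$.

The \emph{parity operator} of a setting is $W=\bigotimes_j\mb d_j\cdot\vec\sigma$. A \emph{GHZ coherence} is an operator
\begin{equation}
H=\tfrac12\big(\ket{\alpha}\bra{\alpha^\perp}+\ket{\alpha^\perp}\bra{\alpha}\big),
\end{equation}
where $\ket\alpha$ and $\ket{\alpha^\perp}$ are product unit vectors that are orthogonal on every qubit. It has trace norm one, and its Pauli expansion contains only terms of full weight. A setting therefore sees $H$ through the single number $\tr(WH)$, although it has $D$ outcomes.

We hide a small multiple of $P$, the usual hard instance for the number of copies \cite{huang2020,chen2021}, behind a random combination of GHZ coherences. This background is the same in every shot, so repeating a setting does not average it away. For a Hermitian operator $O$, define its mean squared signal as
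\begin{equation}
\mc S_r(O)=\frac1{r^w}\sum_{P\in\mc P_r}\left[\frac{\tr(OP)}{D}\right]^2 .
\end{equation}

\begin{prop}\label{prop:lower}
There is an absolute constant $c_0>0$ with the following property. Suppose a protocol with at most $M$ settings and at most $N$ shots is accurate for $\mc P_r$. Then $N\geq c_0r^w$. Moreover, suppose that a number $\lambda$ and GHZ coherences $H_1,\dots,H_s$ satisfy
\begin{equation}\label{eq:criterion}
\mc S_r(O)\leq\lambda\left[\frac{\|\beta\|_1^2}{N}+\frac1{s^2\ln(48s)}\sum_{k=1}^s\tr(OH_k)^2\right]
\end{equation}
for every real combination $O=\sum_{i=1}^M\beta_iW_i$ of parity operators. Then $M\lambda\geq c_0$.
\end{prop}

The two terms in the bracket are the shot noise and the background that a measurement of $O$ would suffer. The proof, given in Appendix~\ref{app:lower}, compares likelihoods separately for each complete record of outcomes. This is why adaptivity costs nothing in the bound.

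\section{The optimal trade-off for two axes}
In this section, we determine $M_2(K)$. The lower bound needs a small set of GHZ coherences that a combination of settings can avoid only by using large coefficients.

\begin{lemma}\label{lem:two}
There is an absolute constant $C$ such that, for every integer $1\leq s\leq8^w$, some GHZ coherences $H_1,\dots,H_s$ satisfy
\begin{equation}
\mc S_2(O)\leq\frac1{2^w}\left[\frac{86}{s}\sum_{k=1}^s\tr(OH_k)^2+\frac{Cw^4}{s}\|\beta\|_1^2\right]
\end{equation}
for every finite real combination $O=\sum_i\beta_iW_i$ of parity operators.
\end{lemma}

This is a one-sided version of the restricted isometry property of subsampled Fourier matrices \cite{rudelson2008,haviv2016}, for a continuous family of frequencies. Appendix~\ref{app:two} gives a direct proof, using the sparsification and level-set ideas of those works. Together with the protocols above, it yields our main result.

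\begin{theorem}\label{th:two}
Every protocol with $M$ settings and $N$ shots that is accurate for $\mc P_2$ satisfies
\begin{equation}\label{eq:cubic}
N=\Omega(2^w)\qquad\text{and}\qquad M^2N=\Omega\big(4^w/w^5\big).
\end{equation}
These bounds are tight up to polynomial factors in $w$. Precisely, for all $n\geq w$ and $K\geq1$,
\begin{equation}
\Omega\big(w^{-5/3}F\big)\leq M_2(K)\leq O\big(w^{5/2}F\big),\qquad
F=\max\left\{\frac{2^w}{K},\ \Big(\frac{4^w}{K}\Big)^{1/3},\ 1\right\}.
\end{equation}
For $K\geq4^w$ one has $M_2(K)=O(w)$.
\end{theorem}

\begin{proof}
The first bound in Eq.~\eqref{eq:cubic} is part of Proposition~\ref{prop:lower}. The second is trivial if $N>4^w$. Otherwise apply Lemma~\ref{lem:two} with $s=\lceil w^{3/2}\sqrt N\rceil\leq8^w$. Then Eq.~\eqref{eq:criterion} holds with
\[
\lambda=2^{-w}\max\big\{86\,s\ln(48s),\ Cw^4N/s\big\}=O\big(2^{-w}w^{5/2}\sqrt N\big),
\]
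and $M\lambda\geq c_0$ gives the claim. Setting $N=MK$ gives the lower bound on $M_2(K)$.

For the upper bounds, Chebyshev's inequality shows that an unbiased estimator with variance at most $1/75$ is accurate. If $K<2^{w/2}$, Eq.~\eqref{eq:nonadaptive} reaches this variance with $M=O(2^w/K+\sqrt{w2^w})=O(\sqrt w\,F)$.

If $K\geq2^{w/2}$, let $v\leq w$ be the largest integer with $4^v2^{(w-v)/2}\leq K$, and put $T=\lceil\sqrt{w2^{w-v}}\rceil$. Then $v\geq0$ and $K\geq2^v$. Equations~\eqref{eq:omega} and \eqref{eq:hybrid} bound the variance of one round by $12(w+1)$. The average of $O(w)$ independent rounds is therefore accurate, and it uses $O(w^{5/2}2^{(w-v)/2})$ settings. Either $v=w$, or maximality of $v$ gives $2^{(w-v)/2}<\sqrt2\,(4^w/K)^{1/3}$. In both cases $2^{(w-v)/2}\leq\sqrt2F$. The last statement follows from Eq.~\eqref{eq:pure}.
\end{proof}

We point out two consequences. First, the data taken with $v=w$ and $T=1$ also serve every smaller weight, by the same proof with $|A|$ in place of $v$. Taking $w=n$, all $3^n$ observables in $\{\id,X,Y\}^{\otimes n}$ can be estimated simultaneously to error $\epsilon$, with probability $2/3$, from $O(n^2/\epsilon^2)$ settings with $4^n$ shots each. This is far fewer settings than are needed to span these observables.

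Second, Ref.~\cite{zhou2023} measures experimental time by $\mc CM+N$, where one change of setting costs as much as $\mc C\geq1$ shots. For Pauli settings the worst-case time is of order $2^w\mc C$. By Eq.~\eqref{eq:cubic}, the inequality $\mc CM+N\geq(\mc C^2M^2N)^{1/3}$ and the choice $K=\lceil\mc C\rceil$, the optimal time for $\mc P_2$ is
\begin{equation}
\widetilde\Theta\big(\max\{2^w,\ (2^w\mc C)^{2/3},\ \mc C\}\big).
\end{equation}

\section{Bounds for general Pauli observables}
In this section, we allow all three axes. The GHZ coherences can now be placed in arbitrary local frames. An uncertainty principle then prevents any operator from concentrating on too few of them, and the term $\|\beta\|_1^2$ is no longer needed. Put $b=3\,(30/31)^{20}<1.558$.

\begin{lemma}\label{lem:three}
For every $M$ there are $s=O(w^2Mb^w)$ GHZ coherences $H_1,\dots,H_s$ such that
\begin{equation}
\mc S_3(O)\leq\frac1{2^w}\cdot\frac{124}{s}\sum_{k=1}^s\tr(OH_k)^2
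\end{equation}
for every real combination $O$ of $M$ parity operators.
\end{lemma}

The proof in Appendix~\ref{app:three} combines the Lieb--Solovej inequality for spin coherent states \cite{lieb2014} with an argument in the style of the small-ball method \cite{koltchinskii2015}. What matters is that $b<2$.

\begin{theorem}\label{th:three}
For all $n\geq w$, the optimal setting-number for weight-$w$ Pauli observables satisfies
\begin{equation}
\begin{aligned}
M_3(K)&=\Theta(3^w/K)&&\text{for }1\leq K\leq\sqrt{3^w/w},\\
M_3(K)&=O\big(w\,(3/2)^w\big)&&\text{for }K\geq4^w,\\
M_3(K)&=\Omega(1.13^w)&&\text{for every }K.
\end{aligned}
\end{equation}
\end{theorem}

\begin{proof}
The first line follows from Eq.~\eqref{eq:nonadaptive} and the bound $N\geq c_03^w$. The second follows by averaging $O((3/2)^w)$ rounds that obey Eq.~\eqref{eq:pure}.

For the third line we may assume $M\leq2^w$, so that $\ln(48s)=O(w)$ in Lemma~\ref{lem:three}. Whatever $N$ is, Eq.~\eqref{eq:criterion} then holds with
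\[
\lambda=124\cdot2^{-w}s\ln(48s)=O\big(w^3M(b/2)^w\big).
\]
Proposition~\ref{prop:lower} gives $M^2=\Omega(w^{-3}(2/b)^w)$. Since $2/b>1.28>1.13^2$, the claim follows.
\end{proof}

Ref.~\cite{zhou2023} observed that shots and settings are interchangeable when $\tr(P\rho)=0$. By the first line of Theorem~\ref{th:three}, diagonal settings make them interchangeable for every state, up to a constant factor, until $K=\sqrt{3^w/w}$. At that point $O(\sqrt w\,3^{w/2})$ settings and $O(3^w)$ shots suffice.

\section{Conclusion and outlook}
We have shown that the worst-case barrier of multi-shot Pauli measurements can be lowered exponentially with single-qubit measurements alone. For two axes and constant error, the trade-off between settings and shots is now known up to polynomial factors, for all adaptive protocols. For three axes the setting-number remains exponential at any number of shots.

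Several questions remain. First, our bounds for three axes do not match at large $K$, where the optimal base lies between $1.13$ and $3/2$. Second, we do not know whether the cubic law can be attained without adaptivity. Third, we have not optimized the polynomial factors or the dependence on $\epsilon$. The savings proved here are asymptotic in $w$, and their size at small weight deserves a numerical study. Finally, a pilot measurement applies to any family of observables that permute a common basis in the same way, which suggests extensions to qudits and fermions.

\appendix

\section{Proofs of the variance bounds}
\subsection{Proof of Lemma \ref{lem:learn}}\label{app:learn}
We use the inequality of Ball, Carlen and Lieb \cite{ball1994}: for $p\geq2$ and any square matrices $\Theta,\Xi$,
\[
\|\Theta+\Xi\|_p^2+\|\Theta-\Xi\|_p^2\leq2\|\Theta\|_p^2+2(p-1)\|\Xi\|_p^2 .
\]
For $p=2w$ it says that the differentiable function $x\mapsto\Phi(\Theta+x\Xi)-\frac{2w-1}2x^2\|\Xi\|_{2w}^2$ is midpoint concave, hence concave. It therefore lies below its tangent at zero:
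\begin{equation}\label{eq:smooth}
\Phi(\Theta+\Xi)\leq\Phi(\Theta)+\langle\nabla\Phi(\Theta),\Xi\rangle+\frac{2w-1}2\|\Xi\|_{2w}^2 .
\end{equation}

Define $\Psi_t=\Phi(\Theta_t)-\langle R,\Theta_t\rangle$ and $\Delta_t=\tr[(R-R_t)W_t]$. We have $\Psi_1=0$. Also $\Psi_t\geq-\frac12\|R\|_1^2$, because $\langle R,\Theta_t\rangle\leq\|R\|_1\|\Theta_t\|_{2w}$. The operator $W_t$ is a Hermitian unitary, so $\|W_t\|_{2w}^2=2^{u/w}\leq2$, and Eq.~\eqref{eq:smooth} gives
\[
\Psi_{t+1}-\Psi_t\leq\frac1{4w}\Big[-\re(e_t\overline{\Delta_t})+\frac12|e_t|^2\Big].
\]
Given $W_t$ and the earlier data, $e_t$ has mean $\Delta_t$ and second moment at most $|\Delta_t|^2+\nu$. Taking expectations and summing over $t$, we find
\[
-\frac12\|R\|_1^2\leq\frac1{8w}\sum_{t=1}^T\big(\nu-\E|\Delta_t|^2\big).
\]
Consequently,
\begin{equation}\label{eq:regret}
\sum_{t=1}^T\E|e_t|^2\leq\sum_{t=1}^T\E|\Delta_t|^2+T\nu\leq4w\|R\|_1^2+2T\nu .
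\end{equation}

Put $g_t=(r/2)^u\tr(QW_t)$. The first $r$ components of a diagonal direction are uncorrelated and have square $1/r$. Hence $g_t^2=r^u$ and $\E[g_tW_t]=Q$. Given the earlier data, the $t$-th summand of Eq.~\eqref{eq:z} thus has mean $\tr(R_tQ)+\tr[(R-R_t)Q]=\tr(RQ)$. Its conditional variance is at most $r^u$ times the conditional second moment of $e_t$. The centered summands are martingale differences, so
\[
\E|\hat z-\tr(RQ)|^2\leq\frac{r^u}{T^2}\sum_{t=1}^T\E|e_t|^2 ,
\]
and Eq.~\eqref{eq:regret} completes the proof. \qed

\subsection{Proof of Proposition \ref{prop:pilot}}\label{app:pilot}
Condition on marks and pilot axes that make the round useful, and work in the relabeled axes. For $\mb a\in\{0,1\}^A$, define the operator $R_{\mb a}=\bra{\mb a}\rho_{AB}\ket{\bar{\mb a}}$ on $B$ and the population $p_{\mb a}=\bra{\mb a}\rho_A\ket{\mb a}$. Since $P_A$ is a string of $X$'s and $Y$'s,
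\begin{equation}\label{eq:expand}
\tr(P\rho)=\sum_{\mb a}\bra{\bar{\mb a}}P_A\ket{\mb a}\,\tr(R_{\mb a}P_B),\qquad|\bra{\bar{\mb a}}P_A\ket{\mb a}|=1 .
\end{equation}
Writing $R_{\mb a}=(\bra{\mb a}\rho_{AB}^{1/2})(\rho_{AB}^{1/2}\ket{\bar{\mb a}})$ and using H\"older's inequality, we get $\|R_{\mb a}\|_1^2\leq p_{\mb a}p_{\bar{\mb a}}$.

The observable measured on a marked qubit is $E_j(\phi)=e^{i\phi}\ket{\bar a_j}\bra{a_j}+e^{-i\phi}\ket{a_j}\bra{\bar a_j}$. Thus $\bigotimes_{j\in A}E_j(\phi)=\sum_{l=0}^ve^{i(v-2l)\phi}C_l$, where the operators $C_l$ do not depend on $\phi$ and $C_0=\ket{\bar{\mb a}}\bra{\mb a}$. The sum $\sum_{k=0}^we^{-2il\phi_k}$ vanishes for $1\leq l\leq w$, so
\[
\frac1{w+1}\sum_{k=0}^we^{-iv\phi_k}\bigotimes_{j\in A}E_j(\phi_k)=\ket{\bar{\mb a}}\bra{\mb a}.
\]
Now condition also on the pilot data and on the bits $a_j$. Given $W_t$ and the earlier data, $y_t$ has mean $\tr(R_{\mb a}W_t)$. It is an average of $(w+1)K$ independent terms of modulus one, so its variance is at most $\nu=1/[(w+1)K]$. Lemma~\ref{lem:learn} gives $\E\,\hat z=\tr(R_{\mb a}P_B)$ and
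\begin{equation}\label{eq:z2}
\E|\hat z|^2\leq p_{\mb a}p_{\bar{\mb a}}\Big(1+\frac{4w\,r^{w-v}}{T^2}\Big)+\frac{2\nu\,r^{w-v}}T .
\end{equation}
Averaging over $\mb a\sim q$ and using Eq.~\eqref{eq:expand} shows that $\hat o$ has mean $\tr(P\rho)/\omega$ in a useful round. Hence it is unbiased.

For the second moment we need two estimates on $q$. Since $q\geq2^{-v-1}$, we have $\sum_{\mb a}1/q(\mb a)\leq2\cdot4^v$. Since $K\geq2^v$, we also have $q(\mb a)\geq(k_{\mb a}+1)/(2K)$. The count $k_{\mb a}$ is binomial with parameters $K$ and $p_{\mb a}$, so
\[
\E\frac{p_{\mb a}}{q(\mb a)}\leq2K\,\E\frac{p_{\mb a}}{k_{\mb a}+1}=2K\,\frac{1-(1-p_{\mb a})^{K+1}}{K+1}\leq2 .
\]
Therefore $\E\sum_{\mb a}p_{\mb a}p_{\bar{\mb a}}/q(\mb a)\leq2$. The second moment of $\hat o$ in a useful round is at most $\omega^{-2}$ times the expected sum over $\mb a$ of the right side of Eq.~\eqref{eq:z2} divided by $q(\mb a)$. Inserting the two estimates and multiplying by the probability $\omega$ gives Eq.~\eqref{eq:hybrid}.

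If $v=w$ and $T=1$, then $B$ is empty, $\hat z=y_1$ and $\omega=(2/r)^w$. Equation~\eqref{eq:z2} can be replaced by $\E|\hat z|^2\leq p_{\mb a}p_{\bar{\mb a}}+\nu$, and the same computation gives Eq.~\eqref{eq:pure}. \qed

\section{Proof of Proposition \ref{prop:lower}}\label{app:lower}
Fix GHZ coherences $H_1,\dots,H_s$. For the bound on $N$, any choice will do.

\subsection{The hard states}
Each $|H_k|=\frac12(\ket{\alpha_k}\bra{\alpha_k}+\ket{\alpha_k^\perp}\bra{\alpha_k^\perp})$ is a state. For $P\in\mc P_r$, $\theta\in\{0,\pm\frac14\}$ and $\mb g\in\mathbb R^s$, define
\begin{equation}
\rho_*=\frac{3\,\id}{4D}+\frac1{4s}\sum_k|H_k|,\qquad
\rho_{\theta,\mb g}=\rho_*+\theta\frac PD+\frac\tau s\sum_kg_kH_k,
\end{equation}
where $\tau^2=1/[1250\ln(48s)]$. Draw $\mb g$ from the standard Gaussian density $\gamma$, and call it \emph{good} if $\tau|g_k|\leq1/25$ for all $k$. By a union bound, this fails with probability at most $2s\,e^{-\ln(48s)}=1/24$. For good $\mb g$, the operator $\rho_{\theta,\mb g}$ is a state and
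\begin{equation}\label{eq:gap}
|\tr(P\rho_{\theta,\mb g})-\tr(P\rho_*)-\theta|\leq1/25 .
\end{equation}

Consider a setting with parity operator $W$. The projector of the outcome $\mb b\in\{\pm1\}^w$ has full-weight part $b_1\cdots b_wW/D$. Since $\rho_{\theta,\mb g}-\rho_*$ has only full-weight terms,
\begin{equation}\label{eq:born}
\Pr(\mb b)=\frac{\kappa(\mb b)+b_1\cdots b_w\,x}{D},\qquad
x=\theta\,\frac{\tr(WP)}D+\frac\tau s\sum_kg_k\tr(WH_k).
\end{equation}
Here $\kappa(\mb b)\geq3/4$ depends only on $\rho_*$ and the setting. For good $\mb g$ we have $|x|<1/2$.

To work with all $\mb g$, fix a smooth function $\psi$ with bounded first and second derivatives, such that $\psi(x)=x$ for $|x|\leq1/2$ and $|\psi|\leq5/8$ everywhere. Replacing $x$ by $\psi(x)$ in the first formula of Eq.~\eqref{eq:born} gives a probability distribution for every $\mb g$, and it is the quantum one for good $\mb g$. From now on we run the protocol on these distributions. There is an absolute constant $C_0\geq1$ such that
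\begin{equation}\label{eq:curv}
\Big|\frac{d^2}{dx^2}\ln[\kappa\pm\psi(x)]\Big|\leq C_0\qquad\text{for all }\kappa\geq3/4,\ x\in\mathbb R .
\end{equation}

A \emph{record} consists of the seed and all outcomes. Let $Z_+,Z_0,Z_-$ be the probabilities of its outcomes given its seed, averaged over $\mb g$, for $\theta=\frac14,0,-\frac14$. Note that $Z_0$ does not depend on $P$.

By Eq.~\eqref{eq:gap} and $\frac15+\frac1{25}<\frac14$, comparing the estimate with $\tr(P\rho_*)$ identifies the sign of $\theta=\pm\frac14$ with error probability at most $\frac13+\frac1{24}=\frac38$. The two laws of the record thus have total variation distance at least $1/4$. The standard relation between this distance and the Bhattacharyya coefficient gives, for every $P$,
\begin{equation}\label{eq:BCupper}
\E_{\rm seed}\sum_{\rm outcomes}\sqrt{Z_+Z_-}\leq\sqrt{1-1/16}\leq e^{-1/32}.
\end{equation}

\subsection{Comparing the likelihoods of one record}
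Fix a record. It determines the distinct settings used, their parity operators $W_1,\dots,W_m$ with $m\leq M$, and their shot counts $K_i\geq1$ with $\sum_iK_i\leq N$. None of these depends on $P$. Define
\[
z_i=\frac{\tr(W_iP)}D,\qquad G_{ik}=\frac\tau s\tr(W_iH_k),\qquad\mathsf K=\mathrm{diag}(K_1,\dots,K_m),\qquad\Sigma=\mathsf K^{-1}+GG^{\mathsf T}.
\]
Given the seed, $\theta$ and $\mb g$, the probability of the outcomes is $\mc L(\theta\mb z+G\mb g)$, where $\mc L(\mb x)$ is a product with one factor $[\kappa\pm\psi(x_i)]/D$ for each shot in setting $i$. By Eq.~\eqref{eq:curv}, for all vectors $\mb x,\mb e$,
\[
\sqrt{\mc L(\mb x+\mb e)\mc L(\mb x-\mb e)}\geq\mc L(\mb x)\exp\Big(-\frac{C_0}2\mb e^{\mathsf T}\mathsf K\mb e\Big).
\]
The Gaussian density satisfies $\sqrt{\gamma(\mb g-\mb h)\gamma(\mb g+\mb h)}=\gamma(\mb g)e^{-\|\mb h\|^2/2}$.

For any $\mb h\in\mathbb R^s$, put $\mb e=\frac14\mb z-G\mb h$. Shifting the integration variable gives
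\[
Z_\pm=\int\gamma(\mb g\mp\mb h)\,\mc L(G\mb g\pm\mb e)\,d\mb g .
\]
The Cauchy--Schwarz inequality and the two preceding relations now yield
\[
\sqrt{Z_+Z_-}\geq Z_0\exp\Big[-\frac{C_0}2\big(\|\mb h\|^2+\mb e^{\mathsf T}\mathsf K\mb e\big)\Big].
\]
Because the record is fixed, $\mb h$ may depend on all of its settings. Choose $\mb h=\frac14G^{\mathsf T}\Sigma^{-1}\mb z$. Then $\mb e=\frac14\mathsf K^{-1}\Sigma^{-1}\mb z$, and we obtain
\begin{equation}\label{eq:BClower}
\sqrt{Z_+Z_-}\geq Z_0\exp\Big(-\frac{C_0}{32}\,\mb z^{\mathsf T}\Sigma^{-1}\mb z\Big).
\end{equation}

\subsection{Averaging over the observable}
Let $P$ be uniform in $\mc P_r$, and suppose that $\E_P\,\mb z^{\mathsf T}\Sigma^{-1}\mb z\leq\Lambda$ for every record. Average Eq.~\eqref{eq:BClower} over $P$, apply Jensen's inequality, and sum over the outcomes. Comparison with Eq.~\eqref{eq:BCupper} shows that $\Lambda\geq1/C_0$. There are two valid choices of $\Lambda$.

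First, $\Sigma^{-1}\preceq\mathsf K$. Also $\E_Pz_i^2\leq r^{-w}$, because the squared Pauli coefficients of $W_i$ sum to one. So we may take $\Lambda=N/r^w$.

Second, assume Eq.~\eqref{eq:criterion}. For $O=\sum_i\beta_iW_i$ we have $\E_P(\beta^{\mathsf T}\mb z)^2=\mc S_r(O)$. The Cauchy--Schwarz inequality gives $\|\beta\|_1^2/N\leq\beta^{\mathsf T}\mathsf K^{-1}\beta$, and the second term in the bracket of Eq.~\eqref{eq:criterion} equals $1250\,\beta^{\mathsf T}GG^{\mathsf T}\beta$. Hence $\E_P\,\mb z\mb z^{\mathsf T}\preceq1250\lambda\,\Sigma$. Since $\Sigma$ has dimension at most $M$, we may take $\Lambda=1250\lambda M$.

Both claims follow with $c_0=1/(1250C_0)$. \qed

\section{Proof of Lemma \ref{lem:two}}\label{app:two}
Let $\mu$ be the law of the GHZ coherence $H=\frac12(\zeta\ket{\mb a}\bra{\bar{\mb a}}+\mathrm{h.c.})$, with $\mb a\in\{0,1\}^w$ and $\zeta\in\{1,i\}$ uniform. Write $f(H)=\tr(OH)$. The anti-diagonal part of $O$ is its projection onto the span of $\mc P_2$, so
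\begin{equation}\label{eq:iso2}
\E_\mu f^2=\frac1{2D}\sum_{\mb a}|\bra{\bar{\mb a}}O\ket{\mb a}|^2=2^{w-1}\mc S_2(O).
\end{equation}
Draw $H_1,\dots,H_s$ independently from $\mu$, and let $\mu_s$ be their empirical measure. By homogeneity we may assume $\|\beta\|_1=1$. The negative of a parity operator is again a parity operator, so $O$ is a convex combination of parity operators and $|f|\leq1$.

\emph{Finite approximations.} Consider the levels $\ell=1,\frac12,\dots,2^{-J}$, with $J=\lceil\frac12\log_2s\rceil=O(w)$. For a given level, sample $\lceil128(w+2)/\ell^2\rceil$ parity operators independently from the convex combination. By Hoeffding's inequality and a union bound over the at most $2^{w+1}$ values of $H$, there is a sample whose average reproduces $f$ within $\ell/8$ everywhere on the support of $\mu$.

Next round every direction to a fixed $\ell/(8w)$-net of the unit sphere, of size $O(w^2/\ell^2)=e^{O(w)}$. This changes each parity operator by at most $\ell/8$ in operator norm. We obtain a family $\mc N_\ell$ of functions, independent of $O$, with $\ln|\mc N_\ell|=O(w^3/\ell^2)$, such that every $f$ is uniformly within $\ell/4$ of some $\tilde f\in\mc N_\ell$. The set $U=\{|\tilde f|\geq3\ell/4\}$ then satisfies
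\[
\{|f|\geq\ell\}\subseteq U\subseteq\{|f|\geq\ell/2\}.
\]

\emph{Sampling.} For a fixed set $U$, the Chernoff bound gives $\Pr[\mu_s(U)<\mu(U)/2]\leq e^{-s\mu(U)/8}$. Apply this at every level to all the sets $U$ above with $\mu(U)\geq8\ln[2(J+1)|\mc N_\ell|]/s$. With probability at least $1/2$, none of them fails. Fix such a sample. Then for all $O$ and all levels,
\begin{equation}\label{eq:levels}
\mu(|f|\geq\ell)\leq2\mu_s(|f|\geq\ell/2)+\frac{C_1w^3}{\ell^2s},
\end{equation}
with an absolute constant $C_1$.

\emph{Summing the levels.} Pointwise, we have
\[
f^2\leq\frac1s+4\sum_\ell\ell^2\,\mathbf 1\{|f|\geq\ell\},\qquad
\sum_\ell\ell^2\,\mathbf 1\{|f|\geq\ell/2\}\leq\frac{16}3f^2 .
\]
Together with Eq.~\eqref{eq:levels}, these give
\[
\E_\mu f^2\leq43\,\E_{\mu_s}f^2+\frac{1+4(J+1)C_1w^3}{s}.
\]
The lemma now follows from Eq.~\eqref{eq:iso2}. \qed

\section{Proof of Lemma \ref{lem:three}}\label{app:three}
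Let $V_1,\dots,V_w$ be independent Haar-random elements of $\mathrm{SU}(2)$, and put $\Gamma=\bigotimes_jV_j\ket0\bra1V_j^\dagger$. Let $\mu$ be the law of the GHZ coherence $H=\frac12(\Gamma+\Gamma^\dagger)$. For a Hermitian $O$ with only full-weight terms, write $\xi=\tr(O\Gamma)$ and $f=\tr(OH)=\re\xi$.

\subsection{Moments}
Under conjugation, the traceless $2\times2$ matrices form the spin-$1$ representation, and $\ket0\bra1$ is a highest-weight unit vector. Each factor of $\Gamma$ is thus a random spin coherent state. Schur's lemma gives $\E|\xi|^2=3^{-w}\|O\|_2^2=2^w\mc S_3(O)$. Multiplying $V_1$ on the right by a rotation about $Z$ changes only the phase of $\xi$, so the law of $\xi$ is rotationally invariant. Therefore, for $p\geq1$,
\begin{equation}\label{eq:iso3}
\E_\mu f^2=\tfrac12\E|\xi|^2=2^{w-1}\mc S_3(O),\qquad\E_\mu|f|^{2p}\leq\tfrac12\E|\xi|^{2p}.
\end{equation}

The theorem of Lieb and Solovej \cite{lieb2014} states the following. In an irreducible representation of $\mathrm{SU}(2)$, take a unit vector and its squared overlap with a uniformly random coherent state. The mean of any convex function of this squared overlap is largest when the unit vector is itself coherent. For spin $1$, the squared overlap of two coherent states is distributed as $x^2$, with $x$ uniform in $[0,1]$. This proves the case $w=1$ of
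\begin{equation}\label{eq:LS}
\E|\xi|^{2p}\leq(2p+1)^{-w}\|O\|_2^{2p},\qquad p\geq1 .
\end{equation}

For general $w$, write $O=\sum_{i=1}^3(\sigma_i/\sqrt2)\otimes O_i$, and let $\xi_i$ be the variable associated with $O_i$ on the other $w-1$ qubits. The one-qubit case holds for complex vectors. Using it and then Minkowski's inequality, we get
\[
\E|\xi|^{2p}\leq\frac1{2p+1}\,\E\Big(\sum_i|\xi_i|^2\Big)^p\leq\frac1{2p+1}\Big[\sum_i\big(\E|\xi_i|^{2p}\big)^{1/p}\Big]^p .
\]
Since $\sum_i\|O_i\|_2^2=\|O\|_2^2$, Eq.~\eqref{eq:LS} follows by induction.

Now fix $p=21/20$, so that $3^p/(2p+1)=b^{p-1}$. Equations~\eqref{eq:iso3} and \eqref{eq:LS} give
\begin{equation}\label{eq:hyper}
\E_\mu|f|^{2p}\leq(2b^w)^{p-1}\big(\E_\mu f^2\big)^p .
\end{equation}

\subsection{Uniform sampling of the level sets}
Every combination of $M$ parity operators can be written as $O=\sum_{i=1}^M\bigotimes_j\mb d_{ij}\cdot\vec\sigma$, with unnormalized vectors $\mb d_{ij}\in\mathbb R^3$. Consider the class of all sets $\{H:f(H)^2>t\}$ obtained in this way. For fixed $H$, the quantity $f(H)^2-t$ is a polynomial of degree at most $2w$ in the $m=3wM+1$ real parameters $(\mb d_{ij},t)$.

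We use two standard results. By Warren's theorem \cite{warren1968,goldberg1995}, $l\geq m$ real polynomials of degree at most $d$ in $m$ variables have at most $(8edl/m)^m$ sign patterns. For $2s\geq m$, our class therefore cuts out at most $\Pi=(32ews/m)^m$ subsets of any $2s$ points. Next, let $\mu_s$ be the empirical measure of $s$ independent samples from $\mu$. The relative deviation inequality of Vapnik and Chervonenkis \cite{anthony1993} states that
\[
\Pr\Big[\mu(U)-\mu_s(U)>\sqrt{\eta\,\mu(U)}\ \text{ for some $U$ in the class}\Big]\leq4\Pi\,e^{-s\eta/4}.
\]

Take $\eta=b^{-w}/4$ and $s=\lceil C_2w^2Mb^w\rceil$. Then $\ln(4\Pi)=O(wM(w+\ln C_2))$, whereas $s\eta/4\geq C_2w^2M/16$. For a large absolute constant $C_2$, the probability above is less than one. Fix a sample outside this event. Since $\sqrt{\eta\mu}\leq(\eta+\mu)/2$, every set in the class satisfies $\mu(U)\leq2\mu_s(U)+\eta$, and hence
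\[
\mu(U)\leq2\mu_s(U)+\min\{\eta,\mu(U)\}.
\]

Integrating over $t$, we obtain, for all $O$ simultaneously,
\[
\E_\mu f^2\leq2\,\E_{\mu_s}f^2+\int_0^\infty\min\{\eta,\mu(f^2>t)\}\,dt .
\]
The last term is the integral over $[0,\eta]$ of the decreasing rearrangement of $f^2$. By H\"older's inequality and Eq.~\eqref{eq:hyper}, it is at most
\[
\eta^{1-1/p}\big(\E_\mu|f|^{2p}\big)^{1/p}\leq(2\eta b^w)^{1/21}\,\E_\mu f^2=2^{-1/21}\,\E_\mu f^2 .
\]
Since $2/(1-2^{-1/21})<62$, we conclude that $\E_\mu f^2\leq62\,\E_{\mu_s}f^2$. The lemma follows from Eq.~\eqref{eq:iso3}. \qed

\end{document}
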